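\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\real}{\mathbb{R}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\tran}{\mathsf{T}}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\artanh}{artanh}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{The range of the logistic regression coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle
\begin{abstract}
Let $\hat\beta$ be the maximum likelihood slope vector in a binary regression
with intercept, and let $\Delta$ be the difference between the predictor means
in the two response groups. Owen and Roediger showed that
$\hat\beta^\tran\Delta>0$ for log-concave links when $\Delta\ne0$. We find the
set of values that $\hat\beta$ can take, given the group proportions, the group
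means and the pooled covariance matrix. For logistic regression it is an
explicit open half-space, together with at most one boundary point. With groups
of equal size the inequality is $\hat\beta^\tran\Delta\ge 4R\artanh(R)$, where
$R$ is the multiple correlation from least squares. For probit regression the
set is another explicit half-space, and for the complementary log-log link it
is all of $\{\beta\mid\beta^\tran\Delta>0\}$. For every log-concave link we
find the smallest possible $\hat\beta^\tran\Delta$ in samples of size $n$, up
to constant factors. Finally, among links with a positive continuous density,
log-concavity is necessary for the sign of $\hat\beta$ to always agree with
that of $\Delta$.
\end{abstract}

\section{Introduction}

This note determines which values a logistic regression coefficient can take
once the group proportions, the group means and the pooled covariance of the
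predictors are known. The answer is a half-space that lies at a positive
distance from the origin. For a scalar predictor it says that the logistic
slope is at least an explicit multiple of the least squares slope, and that
every larger multiple can occur.

The starting point is a theorem of \citet{owen:roed:2014}, which settled a
conjecture of \citet{ray:roed:neye:2013} from sensitivity testing. Write
$\Delta=\bar x_1-\bar x_0$ for the difference of the predictor means between
successes and failures. For a scalar predictor, the maximum likelihood estimate
(MLE) $\hat\beta$ has the sign of $\Delta$. For vector predictors and
log-concave links, $\hat\beta^\tran\Delta>0$ unless $\Delta=0$. Those results
leave open whether $\hat\beta$ can be nearly zero when the two means are many
standard deviations apart.

The three standard links share the sign rule, but they answer this question
differently. For the logistic link the least favorable data form a
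$2\times2$ table. For the probit link they put all of the within-group variance
into a few outliers. In both cases $\hat\beta$ stays away from zero. For the
complementary log-log link, outliers can bring $\hat\beta$ as close to zero as
we like. All of these statements are deterministic, and none assumes that the
model is correct.

Section~\ref{sec:notation} states the bound for a scalar predictor, and
Section~\ref{sec:proof} proves it. Section~\ref{sec:vector} treats vector
predictors and other links. It gives the exact ranges for the three standard
links, a lower bound of the best possible order for every log-concave link, and
a converse to the sign rule.

Several earlier results are related. The slope estimate from normal
discriminant analysis is a multiple of the least squares slope
\citep{hagg:1983}. Population slopes for different links are proportional under
a single index model and a linearity condition on the predictors
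\citep{li:duan:1989}. The ``divide by 4'' rule \citep{gelm:hill:2007} bounds
the slope of the fitted logistic curve, and it accounts for the crude constant
$4$ in Theorem~\ref{thm:scalar}. The closest work on the inequality itself
concerns divergences, because in logistic regression $\hat\beta^\tran\Delta$ is
the Jeffreys divergence between the two fitted conditional distributions of $x$
given $y$. In that language, the equal-proportions case of our
Lemma~\ref{lem:quad} is a known bound on the Jeffreys divergence in terms of
the triangular discrimination \citep{vo:vu:hase:2022,nish:2022}.
\citet{harr:vajd:2011} explain the general role of two-point distributions in
such bounds. Our proof for general proportions uses Markov's classical argument
for Gaussian quadrature; see \citet{karl:stud:1966}. I am not aware of earlier
work that determines the range of the MLE.

\section{Notation and basic result}\label{sec:notation}

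We observe $x_i\in\real$ and $y_i\in\{0,1\}$ for $i=1,\dots,n$. A proportion
$p\in(0,1)$ of the observations are successes ($y_i=1$), and $q=1-p$. The group
means are $\bar x_1$ and $\bar x_0$, the overall mean is $\bar x$, and
$\Delta=\bar x_1-\bar x_0$. We write the next definitions with transposes so
that they also serve for $x_i\in\real^d$. The pooled and total covariances are
$$
W=\frac1n\sum_{i=1}^n(x_i-\bar x_{y_i})(x_i-\bar x_{y_i})^\tran
\quad\text{and}\quad S=W+pq\Delta\Delta^\tran .
$$
The least squares slope of $y$ on $x$ is $b=pqS^{-1}\Delta$. The Mahalanobis
distance $D\ge0$ and the multiple correlation $R\ge0$ are given by
$$
D^2=\Delta^\tran W^{-1}\Delta
\quad\text{and}\quad
R^2=\frac{b^\tran Sb}{pq}=b^\tran\Delta=\frac{pqD^2}{1+pqD^2}.
$$

The logistic model is $\logit\Pr(Y=1\mid X=x)=\alpha+\beta^\tran x$, where
$\logit(t)=\log(t/(1-t))$. For scalar $x$, let $L_y$ and $U_y$ be the smallest
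and largest predictor values in group $y$. The data overlap if
\begin{equation}\label{eq:olap}
L_0<U_1\quad\text{and}\quad L_1<U_0 .
\end{equation}
Then $W>0$, so that $R<1$, and the likelihood has a unique finite maximizer
$(\hat\alpha,\hat\beta)$ \citep{silv:1981}. If~\eqref{eq:olap} fails and the
$x_i$ are not all equal, then there is no finite maximizer.

Suppose for a moment that $x$ takes two values, with observed success rates
$u<v$. Then $(p-u)(v-p)=pqR^2$, and $\hat\beta/b$ is the slope of the chord of
the logit function from $u$ to $v$. For $0<R<1$, the smallest such slope is
\begin{equation}\label{eq:kappa}
\kappa(p,R)=\min\Bigl\{\frac{\logit v-\logit u}{v-u}\Bigm|
0<u<p<v<1,\ (p-u)(v-p)=pqR^2\Bigr\}.
\end{equation}
This is a minimization over the single variable $u\in(0,p(1-R^2))$. The minimum
is attained because the objective tends to infinity at both ends. Our first
result is that no data set has a smaller ratio.

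\begin{theorem}\label{thm:scalar}
Let $x_i\in\real$ and $y_i\in\{0,1\}$ satisfy~\eqref{eq:olap}, with
$\Delta\ne0$. Put $h=2R\sqrt{pq}$. Then the logistic regression slope satisfies
$$
\frac{\hat\beta}{b}\ \ge\ \kappa(p,R)\ \ge\ \frac{4\artanh(h)}{h}\ >\ 4 .
$$
The first inequality is an equality if and only if $x$ takes two values whose
success rates attain the minimum in~\eqref{eq:kappa}. The second is an equality
when $p=1/2$.
\end{theorem}

Because $b$ has the sign of $\Delta$, the sign rule for $\Delta\ne0$ is the
statement that $\hat\beta/b>0$. Theorem~\ref{thm:logit} below shows that
$\kappa(p,R)$ cannot be increased for any $p$ and $R$.

For groups of equal size, the bound reads $|\hat\beta|\sqrt S\ge2\artanh(R)$.
That is, the standardized slope is at least twice Fisher's $z$ transform of the
correlation. For instance, $x=(0,1,2,3)$ and $y=(0,1,0,1)$ give $b=R^2=0.2$.
The lower bound for $\hat\beta$ is about $0.861$, and the MLE is about $0.908$.

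\section{Proof of Theorem~\ref{thm:scalar}}\label{sec:proof}

We will apply the following moment inequality to the fitted probabilities.

\begin{lemma}\label{lem:quad}
Let $0<R<1$. Let $\pi$ be a random variable with finitely many values in
$(0,1)$, with mean $p$ and variance $V\ge pqR^2$. Then
$$\e[(\pi-p)\logit\pi]\ge pqR^2\kappa(p,R).$$
Equality requires that $V=pqR^2$ and that $\pi$ take just two values, which
attain the minimum in~\eqref{eq:kappa}.
\end{lemma}
\begin{proof}
Let $Q(t)=(t-p)^2-(t-p)\e[(\pi-p)^3]/V-V$. By direct calculation,
$\e[Q(\pi)a(\pi)]=0$ for every affine function $a$. Since $Q(p)=-V$, we have
$Q(t)=(t-u)(t-v)$ with $u<p<v$ and $(p-u)(v-p)=V$. The equation
$\e[(\pi-u)(\pi-v)^2]=0$ shows that $u$ is a weighted average of the values of
$\pi$. So $u\in(0,1)$, and likewise $v\in(0,1)$.

The function $f(t)=(t-p)\logit t$ has fourth derivative
$$
f^{(4)}(t)=\frac2{t^3}+\frac{6p}{t^4}+\frac2{(1-t)^3}+\frac{6q}{(1-t)^4}>0.
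$$
Let $H$ be the polynomial of degree at most three that matches $f$ and $f'$ at
$u$ and $v$. The remainder formula for Hermite interpolation gives
$f(t)-H(t)=f^{(4)}(\xi)Q(t)^2/24$ for some $\xi\in(0,1)$. Thus $f\ge H$, with
equality only at $u$ and $v$. Now $H$ is the linear interpolant of $f$ at $u$
and $v$, plus $Q$ times an affine function. Therefore
$$
\e f(\pi)\ge\e H(\pi)=\frac{(v-p)f(u)+(p-u)f(v)}{v-u}
=\frac{(p-u)(v-p)}{v-u}\,(\logit v-\logit u).
$$
Both factors in the last expression are positive and strictly increasing in
$v>p$. Lowering $v$ until $(p-u)(v-p)=pqR^2$ yields the inequality and the
conditions for equality.
\end{proof}

Let $\hat\pi_i$ be the fitted probabilities. The likelihood equations are
$$
\sum_{i=1}^n(y_i-\hat\pi_i)=0\quad\text{and}\quad
\sum_{i=1}^n(y_i-\hat\pi_i)x_i=0 .
$$
They say that $\hat\pi$ and $y$ have the same least squares fit
$\hat y_i=p+b^\tran(x_i-\bar x)$, whose variance is $pqR^2$. So the
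$\hat\pi_i$ have mean $p$ and variance at least $pqR^2$, with equality only if
$\hat\pi=\hat y$. They also give
$$
\frac1n\sum_{i=1}^n(\hat\pi_i-p)\logit\hat\pi_i
=\frac1n\sum_{i=1}^n(y_i-p)(\hat\alpha+\hat\beta^\tran x_i)
=pq\,\hat\beta^\tran\Delta .
$$
By Lemma~\ref{lem:quad},
\begin{equation}\label{eq:main}
\hat\beta^\tran\Delta\ge R^2\kappa(p,R).
\end{equation}
Nothing so far requires $x$ to be a scalar.

For scalar $x$, dividing~\eqref{eq:main} by $b\Delta=R^2$ gives the first
inequality of the theorem. If equality holds, then $\hat\pi$ takes two values
that attain the minimum in~\eqref{eq:kappa}. So $x$ takes two values, the model
is saturated, and the fitted rates are the observed ones. The converse follows
from the discussion before~\eqref{eq:kappa}.

Every pair in~\eqref{eq:kappa} has $v-u\ge2\sqrt{(p-u)(v-p)}=h$. The derivative
of $\logit t$ is an increasing function of $|t-1/2|$, with minimum value $4$.
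Its average over $[u,v]$ is thus at least its average over
$[(1-h)/2,(1+h)/2]$, which is $4\artanh(h)/h>4$. When $p=1/2$ the endpoints of
that interval satisfy the constraint in~\eqref{eq:kappa}. This completes the
proof.

\section{Generalizations}\label{sec:vector}

From here on $x_i\in\real^d$, and the model is
$\Pr(Y=1\mid X=x)=G(\alpha+\beta^\tran x)$ for a continuous cumulative
distribution function (CDF) $G$. Put $\ell_1=\log G$, $\ell_0=\log(1-G)$ and
$\eta_i=\alpha+\beta^\tran x_i$. The average log likelihood is
$$
\ell(\alpha,\beta)=\sum_{i=1}^nw_i\ell_{y_i}(\eta_i),\qquad w_i=1/n.
$$
In proofs we also use \emph{weighted} data sets. These have arbitrary positive
weights $w_i$ summing to one, and all proportions and moments are computed with
those weights. Rational weights can be converted to an ordinary data set by
repeating observations.

The \emph{summary} of a data set is $(p,\bar x_0,\bar x_1,W)$. It does not
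include $n$. A summary is \emph{admissible} if $p\in(0,1)$ is rational,
$\Delta\ne0$, and $W$ is positive definite.

\subsection{Assumptions}

\begin{assumption}[Overlap]\label{as:olap}
There is no nonzero $(a,c)\in\real\times\real^d$ such that
$(2y_i-1)(a+c^\tran x_i)\ge0$ for all $i$.
\end{assumption}

This combines the rank and overlap conditions of \citet{owen:roed:2014}, and it
reduces to~\eqref{eq:olap} when $d=1$. It makes $W$ positive definite, because
a combination $c^\tran x$ that is constant within each group would violate it.
By compactness of the unit sphere it also gives
$\min_i(2y_i-1)\eta_i\to-\infty$ as $\Vert(\alpha,\beta)\Vert\to\infty$. Then
$\ell\to-\infty$, and so a maximizer exists.

\begin{assumption}[Log-concave link]\label{as:link}
Both $\ell_1$ and $\ell_0$ are concave, with the value $-\infty$ allowed.
\end{assumption}

We call the link \emph{strict} if $\ell_1$ and $\ell_0$ are finite and strictly
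concave on $\real$. The logistic, probit and complementary log-log links are
strict. For a strict link and overlapping data the maximizer is unique.

Under Assumption~\ref{as:link}, $G$ has one-sided derivatives wherever $0<G<1$.
Concavity of $\ell_1$ and of $\ell_0$ order them in opposite ways, so they have
a common value $g$. It is continuous, since a differentiable concave function
has a continuous derivative. It is positive, since otherwise the concave
function $\ell_1$ could not rise to $0$.

We need three further facts. For the first, let $\alpha_0=G^{-1}(p)$,
$g_0=g(\alpha_0)$, and
$$
B_y(z)=\ell_y(\alpha_0)+\ell_y'(\alpha_0)z-\ell_y(\alpha_0+z).
$$
Each $B_y$ is convex and nonnegative, and $B_y(z)=o(|z|)$ as $z\to0$. Because
$\ell_1'(\alpha_0)=g_0/p$ and $\ell_0'(\alpha_0)=-g_0/q$,
\begin{equation}\label{eq:gain}
\ell(\alpha,\beta)-\ell(\alpha_0,0)
=g_0\beta^\tran\Delta-\sum_iw_iB_{y_i}(\eta_i-\alpha_0).
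\end{equation}
If $\Delta\ne0$ then $(\alpha_0,0)$ is not stationary, so the left side is
positive at any maximizer. This recovers Owen and Roediger's inequality
$\hat\beta^\tran\Delta>0$, for weighted data as well. Note too that
$\ell(\alpha_0,0)\ge-\log2$ and that all terms of $\ell$ are nonpositive. So at
a maximizer, every partial sum of those terms is at least $-\log2$.

The second fact restates the likelihood equations for a strict link. Let
$\langle a,a'\rangle=\sum_iw_ia_ia_i'$, with norm $\Vert\cdot\Vert$, and let a
tilde denote subtraction of group means. The residual $e_i=\ell_{y_i}'(\eta_i)$
has the sign of $2y_i-1$. Put $A=\sum_iw_iy_ie_i>0$ and $r=-\wt e/A$. The
intercept equation $\sum_iw_ie_i=0$ says that $e$ has mean $A/p$ among
successes and $-A/q$ among failures. Given that, we have
$\sum_iw_ie_ix_i=\sum_iw_i\wt e_i\wt x_i+A\Delta$, and so the slope equations
are equivalent to
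\begin{equation}\label{eq:score}
\langle r,c^\tran\wt x\rangle=c^\tran\Delta\quad\text{for all }c\in\real^d .
\end{equation}
Taking $c=W^{-1}\Delta$ and using the Cauchy--Schwarz inequality, we find that
at the MLE
\begin{equation}\label{eq:rD}
\Vert r\Vert\ge D .
\end{equation}

The third fact is a standard \emph{continuity principle}. Suppose that finite
concave functions on $\real^2$ converge pointwise, on an open convex set, to a
finite function having a unique maximizer in that set. Then their maximizers
converge to that point. Indeed the convergence is uniform on compact subsets
\citep[Theorem 10.8]{rock:1970}, so eventually the value at that point exceeds
all the values on any given small circle around it.

\subsection{Data with a prescribed coefficient}

The next lemma turns one scalar example into a whole half-space of attainable
coefficients, in any dimension. Its first step borrows from
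\citet{owen:roed:2014} the device of translating one group.

\begin{lemma}\label{lem:fill}
Fix a strict link and an admissible summary $(p,\bar x_0,\bar x_1,W)$ in
$\real^d$. Suppose that some overlapping weighted scalar data set has success
proportion $p$ and Mahalanobis distance $D'>D$. Let $\delta'$ be the product of
its fitted slope and its mean difference. Then every $\beta\in\real^d$ with
$\beta^\tran\Delta>\delta'$ is the MLE slope of an ordinary overlapping data
set with summary $(p,\bar x_0,\bar x_1,W)$.
\end{lemma}
\begin{proof}
Put $\delta=\beta^\tran\Delta>\delta'>0$ and $\tau^2=\beta^\tran W\beta$. By
Cauchy--Schwarz, $\tau^2/\delta^2\ge1/D^2$. Call the scalar predictor $z$, with
mean difference $\Delta_z$ and pooled variance $W_z$. After a reflection we may
suppose that $\Delta_z>0$. We first construct a fitted linear predictor with
mean difference $\delta$ and pooled variance $\tau^2$, and then embed it in
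$\real^d$.

\emph{Step 1: translating the successes.}
The data $z_i+sy_i$ overlap for $0\le s<s_*=U_0-L_1$. Their MLE
$(\alpha(s),\gamma(s))$ is continuous in $s$, and $\gamma(s)>0$. We claim that
$\gamma(s)$ is unbounded as $s\uparrow s_*$. Otherwise $\alpha(s)$ would be
bounded too, because $w_i\ell_{y_i}(\eta_i)\ge-\log2$ for successes and
failures alike. A limit point would then maximize the likelihood at $s=s_*$.
That is impossible, since at $s=s_*$ adding $z_i+s_*y_i-U_0$ to each $\eta_i$
strictly increases the likelihood. So we can fix $s_1\in(0,s_*)$ with
$\gamma(s_1)(\Delta_z+s_1)>\delta$. We also fix
$t_1>(\Delta_z+s_1)\tau/\delta$.

\emph{Step 2: adding a well-fitted outlier.}
For a large integer $k$ and $(s,t)\in[0,s_1]\times[0,t_1]$, add to the
translated data a success at $tk$ with weight $k^{-2}$. Give the other points
positive rational weights that do not depend on $(s,t)$, tend to $w_i$ as
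$k\to\infty$, and keep the group totals at $p$ and $q$. These data overlap.
Their MLE $(\alpha_k,\gamma_k)$, mean difference $\Delta_k$ and pooled variance
$W_k$ are continuous in $(s,t)$.

At a parameter $(\alpha,\gamma)$ with $\gamma>0$, the new term of the log
likelihood lies between $k^{-2}\ell_1(\alpha)$ and $0$. Applying the continuity
principle along convergent sequences $(s_k,t_k)$, we get
$(\alpha_k,\gamma_k)\to(\alpha(s),\gamma(s))$ uniformly on the rectangle. Also
$\Delta_k\to\Delta_z+s$ and $W_k\to W_z+t^2$ uniformly. For large $k$ the
residual of the new point lies in $(0,\ell_1'(\alpha_k)]$, so it is bounded.
Hence $\Vert r\Vert$ converges uniformly to its value for the translated data
without the outlier. By~\eqref{eq:rD} that value is at least
$(\Delta_z+s)/\sqrt{W_z}\ge D'$.

For large $k$ we therefore have $\Vert r\Vert>D$ on the whole rectangle.
Moreover $\gamma_k\Delta_k-\delta$ is negative on the side $s=0$ and positive
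on the side $s=s_1$, while $W_k/\Delta_k^2-\tau^2/\delta^2$ is negative on the
side $t=0$ and positive on the side $t=t_1$. The Poincar\'e--Miranda theorem
\citep{kulp:1997} says that two continuous functions with these boundary signs
have a common zero. Take the data at that zero, and repeat observations to get
an ordinary data set with $n\ge d+3$. Its fitted linear predictor $\eta$ has
mean difference $\delta$, and
$$
\Vert\wt\eta\Vert^2=\tau^2,\qquad\langle r,\wt\eta\rangle=\delta,\qquad
\Vert r\Vert>D,
$$
where the middle equation comes from~\eqref{eq:score}.

\emph{Step 3: embedding.}
Let $\mathcal H\subset\real^n$ be the space of vectors with mean zero in each
group. It has dimension $n-2\ge d+1$. Give $\real^d\times\real$ the inner
product with squared norm $c^\tran Wc+a^2$ at $(c,a)$. The two vectors
$$
(\beta,0)\quad\text{and}\quad
\bigl(W^{-1}\Delta,\sqrt{\Vert r\Vert^2-D^2}\,\bigr)
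$$
have the same Gram matrix as $\wt\eta$ and $r$. So there is a linear isometry
$T:\real^d\times\real\to\mathcal H$ that takes them to $\wt\eta$ and $r$.
Define $\wt x_i\in\real^d$ by $c^\tran\wt x_i=T(c,0)_i$ for all $c$, and set
$x_i=\bar x_{y_i}+\wt x_i$.

These data have the required summary. Since $\beta^\tran\wt x=\wt\eta$ and
$\beta^\tran\Delta=\delta$, there is an $\alpha$ with
$\eta_i=\alpha+\beta^\tran x_i$ for all $i$. The residuals at $(\alpha,\beta)$
are those of the scalar data, so the intercept equation holds.
Equation~\eqref{eq:score} holds because $T$ preserves inner products. By
concavity, $(\alpha,\beta)$ maximizes $\ell$.

It remains to check overlap. If $(2y_i-1)(a+c^\tran x_i)\ge0$ for all $i$, then
the terms of $\sum_ie_i(a+c^\tran x_i)=0$ are nonnegative. So
$a+c^\tran x_i=0$ for all $i$, and $(a,c)=0$ because $W$ is positive definite.
\end{proof}

\subsection{The range of $\hat\beta$ for the logistic and probit links}

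\begin{theorem}\label{thm:logit}
Fix an admissible summary in $\real^d$ and use the logistic link. Every
overlapping data set with this summary has
$$\hat\beta^\tran\Delta\ge R^2\kappa(p,R),$$
with equality only if $\hat\beta=\kappa(p,R)\,b$. Conversely, every
$\beta\in\real^d$ with $\beta^\tran\Delta>R^2\kappa(p,R)$ is the MLE slope of
some overlapping data set with this summary.
\end{theorem}
\begin{proof}
The inequality is~\eqref{eq:main}. If equality holds, then $\hat\pi=\hat y$ and
$\hat\pi$ takes two values that attain the minimum in~\eqref{eq:kappa}. Then
$\logit\hat\pi_i-\kappa(p,R)\hat y_i$ is constant in $i$, and so
$\hat\beta=\kappa(p,R)b$.

For the converse, let $(u,v)$ attain the minimum in~\eqref{eq:kappa} and take
$v'\in(v,1)$. Consider weighted scalar data on the two points $u$ and $v'$,
with mean $p$ and with success rate $z$ at the point $z$. They overlap, and
their least squares slope is $1$. Their squared correlation is
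$R'^2=(p-u)(v'-p)/(pq)>R^2$, so $D'>D$. As $v'\downarrow v$,
$$
\delta'=R'^2\,\frac{\logit v'-\logit u}{v'-u}\to R^2\kappa(p,R).
$$
Now apply Lemma~\ref{lem:fill} with $v'$ close to $v$.
\end{proof}

When $p=1/2$ the threshold is $4R\artanh(R)$. The converse part shows that the
summary restricts $\hat\beta$ in one direction only. If $c$ is not a multiple
of $\Delta$, then $c^\tran\hat\beta$ can be any real number. In particular,
when $\Delta$ has at least two nonzero components, the summary does not
determine the sign of any single coefficient.

For the probit link, let $\lambda(z)=\varphi(z)/\Phi(-z)$, where $\varphi$ and
$\Phi$ are the standard normal density and CDF. This function maps $\real$ onto
$(0,\infty)$. It is convex and satisfies $0<\lambda'<1$ \citep{samp:1953}.
Define $\delta_\Phi(p,D)$ as the root $\delta>0$ of
\begin{equation}\label{eq:probit}
\delta+\lambda^{-1}\Bigl(\frac{\delta}{pD^2}\Bigr)
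+\lambda^{-1}\Bigl(\frac{\delta}{qD^2}\Bigr)=0 .
\end{equation}
The left side increases strictly from $-\infty$ to $\infty$ as a function of
$\delta$, so the root is unique and continuous in $D$.

\begin{theorem}\label{thm:probit}
Fix an admissible summary in $\real^d$ and use the probit link. The set of
values of $\hat\beta$, over all overlapping data sets with this summary, is
exactly
$$\{\beta\in\real^d\mid\beta^\tran\Delta>\delta_\Phi(p,D)\}.$$
\end{theorem}
\begin{proof}
Let $\eta$ be the fitted linear predictor, with group means $\bar\eta_y$, and
put $\delta=\hat\beta^\tran\Delta=\bar\eta_1-\bar\eta_0$. The residuals are
$\lambda(-\eta_i)$ for successes and $-\lambda(\eta_i)$ for failures. Because
$0<\lambda'<1$, two points in the same group satisfy
$(e_i-e_j)^2\le-(e_i-e_j)(\eta_i-\eta_j)$, strictly if $e_i\ne e_j$.
By~\eqref{eq:rD}, some such pair has $e_i\ne e_j$. Averaging over pairs within
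groups, and using~\eqref{eq:rD} and~\eqref{eq:score}, we get
$$
A^2D^2\le\Vert\wt e\Vert^2<-\langle\wt e,\wt\eta\rangle=A\delta .
$$
So $A<\delta/D^2$. Jensen's inequality now gives
$$
\lambda(-\bar\eta_1)\le\frac Ap<\frac\delta{pD^2}
\quad\text{and}\quad
\lambda(\bar\eta_0)\le\frac Aq<\frac\delta{qD^2}.
$$
Applying $\lambda^{-1}$ and adding shows that the left side
of~\eqref{eq:probit} is positive. Thus $\delta>\delta_\Phi(p,D)$.

Conversely, let $\beta^\tran\Delta>\delta_\Phi(p,D)$, and choose $D_1>D$ with
$\beta^\tran\Delta>\delta_\Phi(p,D_1)$. Place a success of weight $p$ at $1$, a
failure of weight $q-k^{-2}$ at $0$, and a failure of weight $k^{-2}$ at
$k/D_1$. For large $k$ these scalar data overlap. Their mean difference tends
to $1$ and their Mahalanobis distance tends to $D_1$. Since
$\log\Phi(-z)\sim-z^2/2$ as $z\to\infty$, their log likelihood converges for
slopes $\gamma>0$ to
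$$
p\log\Phi(\alpha+\gamma)+q\log\Phi(-\alpha)-\frac{\gamma^2}{2D_1^2}.
$$
This function is strictly concave. It is stationary where
$p\lambda(-\alpha-\gamma)=q\lambda(\alpha)=\gamma/D_1^2$, and
by~\eqref{eq:probit} these equations have a solution with
$\gamma=\delta_\Phi(p,D_1)$. By the continuity principle the fitted slope tends
to that value. So Lemma~\ref{lem:fill} applies for large $k$.
\end{proof}

\subsection{The smallest $\hat\beta^\tran\Delta$ for other log-concave links}

For a general link the answer depends on the tails of $G$ and on the sample
size. For $z\ge0$, let $B(z)$ be the largest of the four numbers $B_y(\pm z)$.
Then $B(z)/z$ is nondecreasing and tends to $0$ as $z\downarrow0$. For $M>0$
define
$$
\psi(M)=\sup\{z>0\mid B(z)\le Mz\}\in(0,\infty],
\quad\text{and let}\quad
\rho_n=\min\Bigl\{1,\inf_{1\le M\le\sqrt n}\frac{\psi(M)}M\Bigr\}.
$$
The function $\psi$ is nondecreasing, and $B(z)\le Mz$ for $0\le z<\psi(M)$.

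\begin{theorem}\label{thm:rate}
Let $G$ satisfy Assumption~\ref{as:link}, let $p\in(0,1)$ be rational and let
$D>0$. There are positive constants $c$ and $C$, depending only on $G$, $p$ and
$D$, with the following properties.
\begin{enumerate}
\item[(a)] For every overlapping data set of size $n$ with these values of $p$
and $D$, in any dimension, every maximizer has
$\hat\beta^\tran\Delta\ge c\rho_n$.
\item[(b)] For all large $n$ with $np$ an integer, there is such a data set,
with $d=1$, for which every maximizer has $\hat\beta\Delta\le C\rho_n$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), let $\xi_i=b^\tran(x_i-\bar x)/\sqrt{b^\tran Sb}$. These numbers have
mean square $1$, so $|\xi_i|\le\sqrt n$. Their group means differ by
$R/\sqrt{pq}$. Put
$$
\mu=\frac{g_0R}{\sqrt{pq}},\qquad\epsilon=\min\{1,\mu/4\},\qquad
t=\frac\epsilon2\min\{1,\psi(\epsilon)\}\,\rho_n .
$$
If $|\xi_i|\le1/\epsilon$, then $t|\xi_i|<\psi(\epsilon)$, and so
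$B(t|\xi_i|)\le\epsilon t|\xi_i|$. Otherwise $M=\epsilon|\xi_i|$ lies in
$[1,\sqrt n]$ and $t|\xi_i|\le\rho_nM/2<\psi(M)$, and so
$B(t|\xi_i|)\le\epsilon t\xi_i^2$. The average of the $B(t|\xi_i|)$ is
therefore at most $2\epsilon t$. Using~\eqref{eq:gain} at the maximizer, and
again at the linear predictor $\alpha_0+t\xi_i$, we get
$$
g_0\hat\beta^\tran\Delta\ge\ell(\hat\alpha,\hat\beta)-\ell(\alpha_0,0)
\ge\mu t-2\epsilon t\ge\mu t/2 .
$$
This proves (a).

For (b), the constants $C_1,C_2,C_3$ below depend only on $G$, $p$ and $D$. Let
$K=4Dg_0$. Given $M\in[1,\sqrt n]$, put $j=\lceil K^2n/M^2\rceil$ and
$\Lambda=\sqrt{n/j}/(2D)$. Then $K^2/M^2\le j/n\le(K^2+1)/M^2$, and so
\begin{equation}\label{eq:Lambda}
\frac{M}{2D\sqrt{K^2+1}}\le\Lambda\le\frac M{8D^2g_0}.
\end{equation}
Fix $M_*\ge1$, independent of $n$, such that $M\ge M_*$ implies $\Lambda\ge4$
and $2j\le n\min(p,q)$. For $M_*\le M\le\sqrt n$, let group $y$ have $j$ points
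at $y-\Lambda$, another $j$ at $y+\Lambda$, and the rest at $y$. These data
overlap, and they have $\Delta=1$ and $W=1/D^2$.

Any maximizer has $\hat\beta>0$. By Jensen's inequality, both
$p\ell_1(\hat\alpha+\hat\beta)$ and $q\ell_0(\hat\alpha)$ are at least
$-\log2$. So $\hat\alpha+\hat\beta\ge\alpha_0-C_1$ and
$\hat\alpha\le\alpha_0+C_1$, which puts both $\hat\alpha$ and
$\hat\alpha+\hat\beta$ within $C_1+\hat\beta$ of $\alpha_0$. Let
$z=\hat\beta\Lambda/2$, and suppose that $z\ge2C_1$. Then
$C_1+\hat\beta\le z$, so each group has $j$ points with
$\eta_i-\alpha_0\ge z$ and $j$ points with $\eta_i-\alpha_0\le-z$.
Equation~\eqref{eq:gain} gives $(j/n)B(z)\le g_0\hat\beta$, that is,
$$
B(z)\le8D^2g_0\Lambda z\le Mz .
$$
So in any case $z\le\max\{2C_1,\psi(M)\}$. By~\eqref{eq:Lambda} and
$\psi(M)\ge\psi(1)>0$, it follows that $\hat\beta\le C_2\psi(M)/M$.

When $M=M_*$, the fraction $j/n$ is bounded below. Then the successes at
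$1-\Lambda$ must have $\eta_i\ge-C_3$ and the failures at $\Lambda$ must have
$\eta_i\le C_3$, so $\hat\beta\le C_3$. If $\rho_n\ge\min\{1,\psi(1)/M_*\}$,
this choice of $M$ proves (b). Otherwise some $M\in[M_*,\sqrt n]$ has
$\psi(M)/M\le2\rho_n$, and that choice proves (b).
\end{proof}

For the complementary log-log link, $B(z)$ grows like $e^z$, and $\rho_n$ has
order $\log(n)/\sqrt n$. For the uniform CDF, $\psi$ is bounded, and $\rho_n$
has order $1/\sqrt n$. No log-concave link has a smaller order than that. The
next result places the probit link on the boundary between links that admit a
bound free of $n$ and links that do not.

\begin{corollary}\label{cor:tails}
In the setting of Theorem~\ref{thm:rate}, $\hat\beta^\tran\Delta$ has a
positive lower bound depending only on $G$, $p$ and $D$ if and only if
\begin{equation}\label{eq:tails}
-\log G(-z)-\log(1-G(z))=O(z^2)\quad\text{as }z\to\infty .
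\end{equation}
Suppose that the link is strict and violates~\eqref{eq:tails}, as the
complementary log-log link does. Then the set of values of $\hat\beta$, over
all overlapping data sets with a given admissible summary, is exactly
$\{\beta\in\real^d\mid\beta^\tran\Delta>0\}$.
\end{corollary}
\begin{proof}
Condition~\eqref{eq:tails} is equivalent to $B(z)=O(z^2)$. If $B(z)\le Kz^2$
for large $z$, then $\psi(M)\ge M/K$ for large $M$, and so $\inf_n\rho_n>0$.
If $\inf_n\rho_n>a>0$, then $B(aM)\le aM^2$ for all $M\ge1$, and so
$B(z)=O(z^2)$. Since $\rho_n$ is nonincreasing, Theorem~\ref{thm:rate} gives
the first claim. For the second, apply Theorem~\ref{thm:rate}(b) with $2D$ in
place of $D$. It supplies scalar data for Lemma~\ref{lem:fill} with $\delta'$
arbitrarily small.
\end{proof}

\subsection{Necessity of log-concavity}

Without Assumption~\ref{as:link} even the sign can be wrong. The next theorem
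covers the Cauchy link and every other Student $t$ link.

\begin{theorem}\label{thm:converse}
Let $G$ be a CDF with a positive continuous density on $\real$. If $G$ violates
Assumption~\ref{as:link}, then there is an overlapping scalar data set for
which every maximizer of the likelihood has $\hat\beta\Delta<0$.
\end{theorem}
\begin{proof}
Replacing $G(z)$ by $1-G(-z)$ and $y$ by $1-y$ changes the signs of both
$\hat\beta$ and $\Delta$. So we may suppose that $\ell_1$ is not concave. Let
$F$ be its least concave majorant, so that $\ell_1\le F\le0$. The difference
$F-\ell_1$ is positive somewhere and tends to $0$ at $+\infty$. Hence there is
a point $\alpha_0$ where it is positive and has a negative right derivative:
$$
F(\alpha_0)>\ell_1(\alpha_0)\quad\text{and}\quad
F'_+(\alpha_0)<\ell_1'(\alpha_0).
$$
Both inequalities persist slightly to the right, so we can take
$p=G(\alpha_0)$ rational.

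Put $E(v)=\ell_1(\alpha_0+v)-\ell_1(\alpha_0)-\ell_1'(\alpha_0)v$ and
$m=F(\alpha_0)-\ell_1(\alpha_0)>0$. We have $E(0)=0$, and concavity of $F$
gives $E(v)\le m-(\ell_1'(\alpha_0)-F_+'(\alpha_0))v$ for $v\ge0$. Since $E$ is
continuous, $\sup_{v\ge0}E(v)<m$. On the other hand
$\sup_{v\in\real}E(v)\ge m$, because every affine majorant of $\ell_1$ lies
above $F$. So there is a $v_*<0$ with
\begin{equation}\label{eq:vstar}
E(v_*)>\sup_{v\ge0}E(v).
\end{equation}

For rational $\epsilon\in(0,1)$, place successes at $1$ and $0$ with weights
$p\epsilon$ and $p(1-\epsilon)$, and place all failures at
$\epsilon-\epsilon^2$. These data overlap and have $\Delta=\epsilon^2>0$. With
$N=p\ell_1+q\ell_0$, their log likelihood is
\begin{equation}\label{eq:eps}
N(\alpha)+p\epsilon\bigl[\ell_1(\alpha+\beta)-\ell_1(\alpha)\bigr]
+q\bigl[\ell_0(\alpha+\beta(\epsilon-\epsilon^2))-\ell_0(\alpha)\bigr].
\end{equation}
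The function $N$ is maximized only at $\alpha_0$, where
$q\ell_0'(\alpha_0)=-p\ell_1'(\alpha_0)$. So if $(\alpha,\beta)\to(\alpha_0,v)$
as $\epsilon\to0$, then the last two terms of~\eqref{eq:eps} add up to
$p\epsilon E(v)+o(\epsilon)$. In particular the maximum of~\eqref{eq:eps} is at
least $N(\alpha_0)+p\epsilon E(v_*)+o(\epsilon)$.

Suppose that along a sequence $\epsilon\to0$ there are maximizers
$(\alpha_\epsilon,\beta_\epsilon)$ with $\beta_\epsilon\ge0$. Both $\ell_y$ are
negative and $\ell_0$ is decreasing, so
$N(\alpha_0)\le\ell(\alpha_\epsilon,\beta_\epsilon)
\le(1-\epsilon)N(\alpha_\epsilon)$. This forces $\alpha_\epsilon\to\alpha_0$.
The middle term of~\eqref{eq:eps} is then at most
$-p\epsilon\ell_1(\alpha_\epsilon)=O(\epsilon)$. The last term is nonpositive
and the total is at least $N(\alpha_0)$, so the last term is $O(\epsilon)$ too.
Because $\ell_0'$ is continuous and negative, it follows that $\beta_\epsilon$
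is bounded. Along a subsequence $\beta_\epsilon\to v\ge0$, and then the maximum
is at most $N(\alpha_0)+p\epsilon E(v)+o(\epsilon)$. This
contradicts~\eqref{eq:vstar}. So for all small rational $\epsilon$, every
maximizer has $\hat\beta<0$.
\end{proof}

\begin{thebibliography}{}

\bibitem[Gelman and Hill(2007)]{gelm:hill:2007}
Gelman, A. and Hill, J. (2007).
\newblock {\em Data Analysis Using Regression and Multilevel/Hierarchical
Models}.
\newblock Cambridge University Press.

\bibitem[Haggstrom(1983)]{hagg:1983}
Haggstrom, G.~W. (1983).
\newblock Logistic regression and discriminant analysis by ordinary least
squares.
\newblock {\em Journal of Business \& Economic Statistics}, 1:229--238.

\bibitem[Harremo{\"e}s and Vajda(2011)]{harr:vajd:2011}
Harremo{\"e}s, P. and Vajda, I. (2011).
\newblock On pairs of $f$-divergences and their joint range.
\newblock {\em IEEE Transactions on Information Theory}, 57:3230--3235.

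\bibitem[Karlin and Studden(1966)]{karl:stud:1966}
Karlin, S. and Studden, W.~J. (1966).
\newblock {\em Tchebycheff Systems: With Applications in Analysis and
Statistics}.
\newblock Interscience, New York.

\bibitem[Kulpa(1997)]{kulp:1997}
Kulpa, W. (1997).
\newblock The Poincar\'e--Miranda theorem.
\newblock {\em American Mathematical Monthly}, 104:545--550.

\bibitem[Li and Duan(1989)]{li:duan:1989}
Li, K.-C. and Duan, N. (1989).
\newblock Regression analysis under link violation.
\newblock {\em Annals of Statistics}, 17:1009--1052.

\bibitem[Nishiyama(2022)]{nish:2022}
Nishiyama, T. (2022).
\newblock On relations between tight bounds for symmetric $f$-divergences and
binary divergences.
\newblock arXiv:2210.09571.

\bibitem[Owen and Roediger(2014)]{owen:roed:2014}
Owen, A.~B. and Roediger, P.~A. (2014).
\newblock The sign of the logistic regression coefficient.
\newblock arXiv:1402.0845.

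\bibitem[Ray et~al.(2013)]{ray:roed:neye:2013}
Ray, D.~M., Roediger, P.~A., and Neyer, B.~T. (2013).
\newblock Commentary: Three-phase optimal design for sensitivity experiments.
\newblock {\em Journal of Statistical Planning and Inference}.

\bibitem[Rockafellar(1970)]{rock:1970}
Rockafellar, R.~T. (1970).
\newblock {\em Convex Analysis}.
\newblock Princeton University Press.

\bibitem[Sampford(1953)]{samp:1953}
Sampford, M.~R. (1953).
\newblock Some inequalities on Mill's ratio and related functions.
\newblock {\em Annals of Mathematical Statistics}, 24:130--132.

\bibitem[Silvapulle(1981)]{silv:1981}
Silvapulle, M.~J. (1981).
\newblock On the existence of maximum likelihood estimators for the binomial
response models.
\newblock {\em Journal of the Royal Statistical Society, Series B},
43:310--313.

\bibitem[Vo et~al.(2022)]{vo:vu:hase:2022}
Vo, V.~T., Vu, T.~V., and Hasegawa, Y. (2022).
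\newblock Unified thermodynamic-kinetic uncertainty relation.
\newblock {\em Journal of Physics A: Mathematical and Theoretical}, 55:405004.

\end{thebibliography}
\end{document}
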